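# A Short Proof of Solution Sensitivity for a Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** B. T. Kien proved that, near a given solution, a parametric generalized variational inequality in a reflexive Banach space has a unique solution depending continuously on the parameters. The operator is assumed to be maximal monotone and, locally, to be uniformly monotone, bounded with nonempty values, and lower semicontinuous in its parameter. The constraint set satisfies a continuity condition of Aubin type. We give a short proof under the same assumptions, using only weak compactness and separation of convex sets in $R^n$. The inequality that gives continuity also gives Kien's Hölder estimate for strongly monotone Lipschitz data.

## 1. Introduction

Under a constraint qualification, the minimizers of a convex function $\varphi$ on a closed convex set $K$ are the points $x$ with $0\in\partial\varphi(x)+N_K(x)$, where $N_K$ is the normal cone operator. Putting an arbitrary set-valued operator in place of $\partial\varphi$ gives a *generalized variational inequality* (GVI). Sensitivity analysis asks how its solution moves when the operator and the set are perturbed.

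Yen [17] used the projection method of Dafermos [4] to obtain Hölder continuity of the solution for single-valued operators in Hilbert spaces. Domokos [6] passed to reflexive Banach spaces. Kien [9] repaired a gap in the continuity argument of [6] and treated set-valued operators. His main result is Theorem 3.1 below, and Theorem 3.2 is its quantitative companion.

Kien first solves the problem with the constraint set cut down to a ball. This step uses the maximality of the normal cone operator, Rockafellar's sum theorem [14], and the surjectivity of maximal monotone operators with bounded domain. He then proves continuity at the reference parameter and repeats the construction at the other parameters. The Hölder estimate takes two further computations.

The literature offers two lighter routes to the existence step. Simons and Zălinescu [16] and Borwein [1] derive the sum and surjectivity theorems from Fenchel duality and the Fitzpatrick function [8]. Alternatively, one can start from Minty's theorem [11], which has elementary proofs (see [10], and [3] for finite dimensions). That theorem gives only a weak solution $x$. For a set-valued operator, a second argument is then needed to produce a functional $x^*$ that makes $x$ a solution of the GVI.

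The proof given here needs none of these results. It rests on two observations.

1. The point $x$ and the functional $x^*$ can be found together, by solving one system of *affine* inequalities on a weakly compact set. Each convex combination of these inequalities has an explicit solution.
2. A single inequality, (3.6), shows that the ball constraint is inactive near the reference parameter, proves continuity throughout a neighborhood, and yields the Hölder estimate.

The two theorems are Kien's, and only the proof is offered as a contribution. We keep from [6, 9] the truncation by a ball and the device of testing each inequality at a point close to the other solution. The sources of the ideas in the existence step are listed after Lemma 2.1.

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $(M,d)$, $(\Lambda,d)$ are metric spaces. We are given $F:X\times M\to2^{X^*}$ and a map $K:\Lambda\to2^X$ with nonempty closed convex values. The parametric GVI is

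$$0\in F(x,\mu)+N_{K(\lambda)}(x).\tag{1.1}$$

Thus $x$ is a solution exactly when $x\in K(\lambda)$ and some $x^*\in F(x,\mu)$ satisfies

$$\langle x^*,x-c\rangle\le0\quad\text{for all }c\in K(\lambda).\tag{1.2}$$

Sec. 2 contains the definitions and the existence lemma, and Sec. 3 proves the two theorems. Secs. 4 and 5 record consequences for single-valued operators and convex programs. They play no part in the main proof.

## 2. Auxiliaries

We write $\overline B(a,\rho)$ for a closed ball, $\overline B_X$ and $\overline B_{X^*}$ for the closed unit balls, and $\operatorname{gr}G$ for the graph of a set-valued map $G$.

**Definition 2.1.** A map $G:X\to2^{X^*}$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ whenever $(x,x^*),(y,y^*)\in\operatorname{gr}G$. It is *maximal monotone* if, in addition, every pair $(x,x^*)$ that satisfies this inequality for all $(y,y^*)\in\operatorname{gr}G$ belongs to $\operatorname{gr}G$.

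**Definition 2.2.** A map $H:M\to2^{X^*}$ is *lower semicontinuous in the sense of Hausdorff* (H-l.s.c.) at $\mu'$ if, for each $\epsilon>0$, the inclusion $H(\mu')\subset H(\mu)+\epsilon\overline B_{X^*}$ holds for all $\mu$ near $\mu'$.

**Lemma 2.1.** *Let $G:X\to2^{X^*}$ be maximal monotone, let $C\subset X$ be nonempty, bounded, closed and convex, and let $\gamma>0$. Suppose that $G(x)$ meets $\gamma\overline B_{X^*}$ for every $x\in C$. Then there are $x\in C$ and $x^*\in G(x)$ with $\|x^*\|\le\gamma$ and $\langle x^*,x-c\rangle\le0$ for all $c\in C$.*

*Proof.* It suffices to find $(x,x^*)$ in $Q:=C\times\gamma\overline B_{X^*}$ such that

$$\langle x^*,x-c\rangle-\langle x^*-y^*,x-y\rangle\le0\quad\text{for all }c\in C,\ (y,y^*)\in\operatorname{gr}G.\tag{2.1}$$

Indeed, taking $c=x$ gives $x^*\in G(x)$ by maximality. We may then take $(y,y^*)=(x,x^*)$, which gives $\langle x^*,x-c\rangle\le0$.

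The two terms $\langle x^*,x\rangle$ in (2.1) cancel, so its left side is a weakly continuous affine function of $(x,x^*)$. By reflexivity, the convex set $Q$ is weakly compact. Hence, if (2.1) has no solution in $Q$, finitely many of its inequalities already have no common solution in $Q$. Write them as $g_1\le0,\dots,g_n\le0$, where $g_i$ has the data $c_i,y_i,y_i^*$.

The image of $Q$ under $(g_1,\dots,g_n)$ is then a compact convex subset of $R^n$ disjoint from $(-\infty,0]^n$. Strict separation gives $t_i\ge0$ with $\sum t_i=1$ and $\sum t_ig_i>0$ on $Q$. But for $x=\sum t_ic_i$ and $x^*\in G(x)\cap\gamma\overline B_{X^*}$, monotonicity gives

$$\sum t_ig_i(x,x^*)\le\sum t_i\langle x^*,x-c_i\rangle=0,$$

a contradiction. ∎

Existence statements of this type are classical [14], and the ingredients of the proof have known origins. The reduction of a system of inequalities to its convex combinations is Fan's [7]. Finding a pair monotonically related to a graph and then invoking maximality is the method of Minty and of Debrunner and Flor [5]. Simons [15] developed the minimax approach to monotone operators systematically. The supremum of the left sides of (2.1) is the Fitzpatrick function of $G$ at $(x,x^*)$ plus the support function of $C$ at $-x^*$; compare [1] and the gap functions of [2]. The shortcut here is that $G$ has a bounded selection on all of $C$, so the point $\sum t_ic_i$ can take the place of a duality theorem.

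## 3. Continuity Properties of the Solution

Fix $(x_0,\mu_0,\lambda_0)\in X\times M\times\Lambda$ with

$$0\in F(x_0,\mu_0)+N_{K(\lambda_0)}(x_0).\tag{3.1}$$

**Theorem 3.1** (Kien [9, Theorem 3.1]). *Let $U,U',U''$ be neighborhoods of $x_0$, and let $W$ and $V$ be neighborhoods of $\mu_0$ and $\lambda_0$. Assume the following.*

$(a_1)$ *Each operator $F(\cdot,\mu)$, $\mu\in M$, is maximal monotone.*

$(a_2)$ *To each $\epsilon>0$ corresponds $\delta>0$ such that $\langle x_2^*-x_1^*,x_2-x_1\rangle>\delta$ whenever $\mu\in M$, $x_i\in U$, $x_i^*\in F(x_i,\mu)$ $(i=1,2)$ and $\|x_2-x_1\|>\epsilon$.*

$(a_3)$ *On $U'\times W$ the values of $F$ are nonempty, and the supremum of the norms of their elements is less than a constant $\gamma$. For each $x\in U$, the map $F(x,\cdot)$ is H-l.s.c. at every point of $W$.*

$(a_4)$ *For some $\beta:R_+\to R_+$ with $\lim_{t\to0}\beta(t)=0$,*

$$K(\lambda')\cap U''\subset K(\lambda)+\beta(d(\lambda',\lambda))\overline B_X\quad\text{for all }\lambda,\lambda'\in V.$$

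*Then $\mu_0$ and $\lambda_0$ have neighborhoods $\widetilde W$ and $\widetilde V$ such that (1.1) has exactly one solution $x(\mu,\lambda)$ for each $(\mu,\lambda)\in\widetilde W\times\widetilde V$. This solution lies in $U$, equals $x_0$ at $(\mu_0,\lambda_0)$, and is continuous on $\widetilde W\times\widetilde V$.*

*Remark 1.* The hypotheses are those of [9]. Uniqueness is proved in the whole of $X$, and so in particular in $U$.

*Remark 2.* By $(a_2)$, each $F(\cdot,\mu)$ is strictly monotone on $U$, that is, $\langle x_2^*-x_1^*,x_2-x_1\rangle>0$ when $x_1\ne x_2$. In $(a_4)$ we may and do take $\beta(0)=0$.

*Proof of Theorem 3.1.* Choose $s>0$ with $D:=\overline B(x_0,2s)\subset U\cap U'\cap U''$. Shrink $V$ so that $\beta(d(\lambda,\lambda'))\le s$ for all $\lambda,\lambda'\in V$. Since $x_0\in K(\lambda_0)$, condition $(a_4)$ shows that $K(\lambda)$ meets $D$ for every $\lambda\in V$.

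*Existence.* For each $p=(\mu,\lambda)\in W\times V$, Lemma 2.1 provides $x_p\in K(\lambda)\cap D$ and $x_p^*\in F(x_p,\mu)$ with $\|x_p^*\|\le\gamma$ and

$$\langle x_p^*,x_p-c\rangle\le0\quad\text{for all }c\in K(\lambda)\cap D.\tag{3.2}$$

At $p_0=(\mu_0,\lambda_0)$ we take $x_{p_0}=x_0$, with the functional supplied by (3.1). Put

$$\Omega=\{p\in W\times V:\|x_p-x_0\|<s\}.$$

If $p\in\Omega$ and $c\in K(\lambda)$, then $x_p+t(c-x_p)\in K(\lambda)\cap D$ for small $t>0$. Therefore

$$\langle x_p^*,x_p-c\rangle\le0\quad\text{for all }p=(\mu,\lambda)\in\Omega,\ c\in K(\lambda).\tag{3.3}$$

So $x_p$ solves (1.1) whenever $p\in\Omega$.

*Continuity.* Let $p=(\mu,\lambda)\in W\times V$ and $q=(\mu',\lambda')\in\Omega$, and put $b=\beta(d(\lambda,\lambda'))\le s$. By $(a_4)$ there are $u\in K(\lambda)$ and $v\in K(\lambda')$ with

$$\|u-x_q\|\le b,\qquad\|v-x_p\|\le b.\tag{3.4}$$

Note that $u\in D$, because $q\in\Omega$. Using (3.2) at $p$ with $c=u$, and (3.3) at $q$ with $c=v$, we get

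$$\langle x_p^*-x_q^*,x_p-x_q\rangle\le\langle x_p^*,u-x_q\rangle+\langle x_q^*,v-x_p\rangle\le2\gamma b.\tag{3.5}$$

Consequently, for every $y^*\in F(x_q,\mu)$,

$$\langle x_p^*-y^*,x_p-x_q\rangle\le2\gamma\,\beta(d(\lambda,\lambda'))+\|x_q^*-y^*\|\,\|x_p-x_q\|.\tag{3.6}$$

Fix $q\in\Omega$ and $\epsilon>0$, and take $\delta$ from $(a_2)$. We have $\|x_p-x_q\|\le3s$, and $F(x_q,\cdot)$ is H-l.s.c. at $\mu'$. So for all $p$ near $q$ we can choose $y^*\in F(x_q,\mu)$ that makes the right side of (3.6) at most $\delta$. The pairs $(x_p,x_p^*)$ and $(x_q,y^*)$ both lie in $\operatorname{gr}F(\cdot,\mu)$, so $(a_2)$ gives $\|x_p-x_q\|\le\epsilon$.

Thus the map $p\mapsto x_p$, defined on $W\times V$, is continuous at every point of $\Omega$. Continuity at $p_0\in\Omega$ shows that $\Omega$ contains a neighborhood $\widetilde W\times\widetilde V$ of $p_0$. On this neighborhood $x(\mu,\lambda):=x_{(\mu,\lambda)}$ is a continuous solution with values in $U$.

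*Uniqueness.* Let $p=(\mu,\lambda)\in\Omega$, and suppose that $x\ne x_p$ also solves (1.1), with a functional $x^*$ as in (1.2). Choose $y\in D$ strictly between $x_p$ and $x$, and choose $y^*\in F(y,\mu)$. Then (3.3), Remark 2, monotonicity and (1.2) give, in this order,

$$0\le\langle x_p^*,x-x_p\rangle<\langle y^*,x-x_p\rangle\le\langle x^*,x-x_p\rangle\le0,$$

which is impossible. ∎

For Lipschitz data, (3.6) also gives a modulus of continuity. Let $h$ denote the Hausdorff distance between subsets of $X^*$.

**Theorem 3.2** (Kien [9, Theorem 3.2]). *Assume $(a_1)$. With neighborhoods as in Theorem 3.1, assume also that there are constants $\alpha,l,k>0$ for which the following hold.*

$(a_2')$ *$\langle x_2^*-x_1^*,x_2-x_1\rangle\ge\alpha\|x_2-x_1\|^2$ whenever $\mu\in M$, $x_i\in U$ and $x_i^*\in F(x_i,\mu)$ $(i=1,2)$.*

$(a_3')$ *On $U'\times W$ the values of $F$ are nonempty and*

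$$h(F(x_1,\mu_1),F(x_2,\mu_2))\le l\,(\|x_1-x_2\|+d(\mu_1,\mu_2)).$$

$(a_4')$ *Condition $(a_4)$ holds with $\beta(t)=kt$.*

*Then the conclusions of Theorem 3.1 hold, and there are $k_1,k_2>0$ such that, on $\widetilde W\times\widetilde V$,*

$$\|x(\mu',\lambda')-x(\mu,\lambda)\|\le k_1d(\mu',\mu)+k_2d(\lambda',\lambda)^{1/2}.\tag{3.7}$$

*Proof.* After shrinking, we may assume that $U=U'$ and $W$ are open balls of radius at most $1$ centered at $x_0$ and $\mu_0$. Conditions $(a_2)$, $(a_4)$ and the semicontinuity in $(a_3)$ are immediate.

For the bound in $(a_3)$, fix $x_0^*\in F(x_0,\mu_0)$. By $(a_3')$, every value of $F$ on $U\times W$ contains an element of norm at most $\gamma_0:=\|x_0^*\|+3l$. Let $(x,\mu)\in U\times W$, $x^*\in F(x,\mu)$ and $\|w\|=1$. For small $t>0$, choose $y^*\in F(x+tw,\mu)$ with $\|y^*\|\le\gamma_0$. Monotonicity gives $\langle x^*,w\rangle\le\langle y^*,w\rangle\le\gamma_0$. Hence $(a_3)$ holds with $\gamma=\gamma_0+1$, and the preceding proof applies.

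Let $p=(\mu,\lambda)$ and $q=(\mu',\lambda')$ lie in $\widetilde W\times\widetilde V$, and put $r=\|x_p-x_q\|$. Bound the left side of (3.6) from below by $(a_2')$, and take the infimum over $y^*$ on the right. By $(a_3')$ and $(a_4')$,

$$\alpha r^2\le2\gamma k\,d(\lambda,\lambda')+l\,d(\mu,\mu')\,r.$$

For $A,B\ge0$, the inequality $r^2\le Ar+B$ implies $r\le A+\sqrt B$. This gives (3.7) with $k_1=l/\alpha$ and $k_2=(2\gamma k/\alpha)^{1/2}$. ∎

## 4. Special Cases

Let $F=\{f\}$ with $f:X\times M\to X^*$, and assume (3.1). Theorems 4.1 and 4.3 of [9] require each $f(\cdot,\mu)$ to be monotone and hemicontinuous (weakly continuous along segments) on all of $X$. A standard extension argument, due in essence to Minty, shows that local hypotheses suffice for a local conclusion.

**Theorem 4.1.** *Let $U$ and $W$ be open neighborhoods of $x_0$ and $\mu_0$ such that $f(\cdot,\mu)$ is hemicontinuous on $U$ for each $\mu\in W$. Suppose that $(a_2)$–$(a_4)$ hold with $U'=U$ and with $M$ replaced by $W$. Then the conclusions of Theorem 3.1 hold, with uniqueness asserted only in $U$. If $(a_2')$–$(a_4')$ are assumed instead, (3.7) holds as well.*

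*Proof.* For $\mu\in W$, the restriction of $f(\cdot,\mu)$ to $U$ is monotone. By Zorn's lemma it has a maximal monotone extension $\widehat F(\cdot,\mu)$. If $x\in U$, $x^*\in\widehat F(x,\mu)$ and $w\in X$, then $\langle f(x+tw,\mu)-x^*,w\rangle\ge0$ for small $t>0$. Letting $t\to0$ and varying $w$ gives $x^*=f(x,\mu)$. Thus $\widehat F=\{f\}$ on $U\times W$, and we apply Theorem 3.1 or 3.2 to $\widehat F$. ∎

## 5. Applications

Let $\varphi:X\times M\to R\cup\{+\infty\}$ be proper, convex and lower semicontinuous in its first variable, and consider

$$\varphi(x,\mu)\longrightarrow\min,\quad x\in K(\lambda).\tag{5.1}$$

As in [9, Sec. 5], the results transfer to this problem.

**Theorem 5.1.** *Let $x_0$ solve (5.1) at $(\mu_0,\lambda_0)$, and put $F=\partial_x\varphi$. Under $(a_2)$–$(a_4)$, the conclusions of Theorem 3.1 hold for the minimizers of (5.1). Under $(a_2')$–$(a_4')$, so does (3.7).*

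*Proof.* We use three standard facts about a proper lower semicontinuous convex function $\psi$ on a Banach space [12, 13]. Its subdifferential is maximal monotone. It is continuous on the interior of its domain. If a closed convex set $C$ meets that interior, then the minimizers of $\psi$ on $C$ are the solutions of $0\in\partial\psi(x)+N_C(x)$.

The first fact gives $(a_1)$. For $\mu\in W$, the function $\varphi(\cdot,\mu)$ is subdifferentiable, hence finite, on $U'$. For $\lambda$ near $\lambda_0$, the set $K(\lambda)$ meets the interior of $U'$. So (5.1) and (1.1) have the same solutions for $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$. In particular (3.1) holds, and Theorems 3.1 and 3.2 apply. ∎
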